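\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*),ref=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathit{KL}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\nd}{\boldsymbol d}
\newcommand{\nde}{\boldsymbol{de}}
\newcommand{\plan}{{\boldsymbol\pi}}

\title{\textbf{Nested Sinkhorn Divergence Of Random Walks:\\ The Error Grows Like $T/\log^2T$}}
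\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested Sinkhorn divergence approximates the nested distance of two scenario trees with an error of order at most $T/\lambda$, where $T$ is the number of stages and $\lambda$ the regularization parameter. We determine the true error for random walks in the $\ell^1$-distance. If the two step distributions differ but have the same mean, then the error is asymptotic to $2IT/\big(\lambda\log^2(\lambda^2T)\big)$, where $I$ is the mutual information of their monotone coupling. This law holds uniformly from $\lambda\gg T^{-1/2}$ up to $\lambda=\exp(T^{1/10})$. It is caused by a sharp transition of the entropy: the Sinkhorn plan couples the steps monotonically up to a random stage and independently afterwards. The rescaled number of stages after the transition has a $\chi^2$ limit.

\medskip
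\noindent\textbf{Classification:} 90C15, 49Q22, 60G50
\end{abstract}

\section{Introduction}

The nested distance compares stochastic processes together with the information they reveal over time. It goes back to Pflug~\cite{Pflug} and Pflug and Pichler~\cite{PflugPichler}, and it measures the quality of scenario trees in multistage stochastic programming. Its computation requires solving one transport problem for every pair of nodes on the same stage.

Following Cuturi~\cite{Cuturi}, these problems can be regularized by an entropy term of weight $1/\lambda$ and solved by Sinkhorn's iteration. This leads to the \emph{nested Sinkhorn divergence} of Pichler and Weinhardt~\cite{PW}, cf.\ also Qu and Tran~\cite{QuTran}. It comes in two versions, the cost $\nd_S$ of the regularized plan and the value $\nde_S$, which includes the entropy. For trees with $T$ stages and at most $n$ and $\tilde n$ successors per node, both differ from the nested distance $\nd_W$ by at most
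\begin{equation}\label{eq:old}
	\frac{T\log(n\tilde n)}{\lambda},
\end{equation}
see \cite[Section~4.1]{PW}. The experiments in \cite[Section~5]{PW} involve up to five stages, and there $\nd_S$ is much more accurate than $\nde_S$. One may thus ask how the error of $\nd_S$ really depends on the number of stages, and at which stages it arises.

Most available results keep the number of stages fixed. Eckstein and Pammer~\cite{EP} prove convergence as $\lambda\to\infty$ for general processes, and Acciaio et al.~\cite{AHP} give a closed formula for Gaussian processes with quadratic costs. For fixed trees the problem is a linear program, so that $\nd_S$ converges exponentially fast in $\lambda$ by Cominetti and San Mart\'in~\cite{CSM}. Weed~\cite{Weed} makes this rate explicit and constructs programs for which it is slow. For a single stage, sharp asymptotics are studied by Cardoso-Perell\'o et al.~\cite{CGN}, and Di~Marino and Louet~\cite{DL} and Ley~\cite{Ley} treat the degenerate cost $|x-y|$ on the line. We are not aware of a result which identifies the dependence on $T$ for this cost.

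This paper answers both questions for random walks with finitely many step values, which include the usual additive binomial and trinomial trees. We use the $\ell^1$-distance of paths and the order $r=1$, as in the experiments of~\cite{PW}. For fixed $\lambda$ the error stays bounded if the step distributions coincide or have different means. In all other cases we prove
\begin{equation}\label{eq:intro}
	\nd_S-\nd_W\sim\frac{2\,I\,T}{\lambda\,\log^2(\lambda^2T)},
\end{equation}
where $I$ is the mutual information of the monotone coupling of the two step distributions. The formula holds uniformly for $T^{-1/2}\ll\lambda\le\exp(T^{1/10})$. The error is therefore sublinear in $T$. On the other hand, the exponential convergence in $\lambda$ does not set in anywhere in this range, and already two binomial trees attain~\eqref{eq:old} up to the squared logarithm.

We also describe the Sinkhorn plan. It is essentially unregularized until about $Z^2T/\log(\lambda^2T)$ stages remain, where $Z$ is standard normal, and it is essentially independent from then on.

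The proof treats the difference of the walks as a martingale whose variance is controlled in exchange for entropy. A related control problem in continuous time is solved by Backhoff-Veraguas and Beiglb\"ock~\cite{BB}. We construct an approximate solution of the dynamic programming equation from an explicit travelling wave. Lattice effects are removed by a periodic corrector, an idea borrowed from the perturbed test functions of Evans~\cite{Evans}.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} fixes the notation and collects facts on a single stage. Section~\ref{sec:price} computes the price of leaving the monotone coupling. The main results are Theorems~\ref{thm:main} and~\ref{thm:plan} in Section~\ref{sec:main}. Section~\ref{sec:other} treats the remaining pairs of walks and the orders $1<r<2$, and Section~\ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:prelim}

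This section recalls the definitions in the form needed for random walks. Throughout, $p$ and $\tilde p$ are finitely supported probability measures on $\R$ with $n\ge2$ and $\tilde n\ge2$ atoms. The constants $c,C>0$ depend only on $p$ and $\tilde p$ and may change from line to line. We write $H$ for the Shannon entropy, $\KL$ for the Kullback--Leibler divergence and $Z$ for a standard normal variable.

\subsection{Nested Sinkhorn divergence}

Let $\xi=(\xi_0,\dots,\xi_T)$ and $\tilde\xi=(\tilde\xi_0,\dots,\tilde\xi_T)$ be the random walks which start at $0$ and have the step distributions $p$ and $\tilde p$, equipped with their natural filtrations. The distance of two paths is
\[
	d\coloneqq\sum_{t=1}^T|D_t|,\qquad\text{where }D_t\coloneqq\xi_t-\tilde\xi_t.
\]
Let $\Pi$ be the polytope of couplings of $p$ and $\tilde p$. A \emph{plan} is a joint law $\plan$ of $(\xi,\tilde\xi)$ with the following property: for $t=0,\dots,T-1$, the conditional law $\mu_t$ of the next pair of steps, given both histories up to stage $t$, belongs to $\Pi$. These are the constraints of the nested distance, cf.\ \cite[Section~2.3]{PW}.

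\begin{definition}[Nested distance and nested Sinkhorn divergence]
	For $\lambda>0$ set
	\[
		\nd_W\coloneqq\min_\plan\E_\plan d,\qquad
		\nde_S\coloneqq\min_\plan\Big(\E_\plan d-\frac1\lambda H(\plan)\Big),\qquad
		\nd_S\coloneqq\E_{\plan^S}d,
	\]
	where the \emph{Sinkhorn plan} $\plan^S$ is the unique minimizer of the second problem.
\end{definition}

The chain rule gives $H(\plan)=\E_\plan\sum_{t<T}H(\mu_t)$. Penalizing the Kullback--Leibler divergence from the product law instead changes the objective by a constant, and so it leads to the same $\plan^S$ and $\nd_S$.

\subsection{A single stage}

Under $\mu\in\Pi$, let $\zeta$ denote the first coordinate minus the second, and let $B$ be the largest possible value of $|\zeta|$. The mean of $\zeta$ does not depend on $\mu$. The monotone (quantile) coupling $\mu^*$ minimizes $\E_\mu\psi(\zeta)$ for every convex function $\psi$, and it is the only minimizer for $\psi(\zeta)=\zeta^2$, see \cite[Section~2.2]{Santambrogio}. We set $w^2\coloneqq\E_{\mu^*}\zeta^2$, so that $w$ is the quadratic Wasserstein distance of $p$ and $\tilde p$. Every other coupling is compared with $\mu^*$ by means of
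\[
	h(\mu)\coloneqq H(\mu)-H(\mu^*),\qquad
	v(\mu)\coloneqq\E_\mu\zeta^2-w^2,\qquad
	m_\mu(u)\coloneqq\E_\mu|u+\zeta|-\E_{\mu^*}|u+\zeta|.
\]
The maximum of $h$ is the mutual information
\[
	I\coloneqq H(p)+H(\tilde p)-H(\mu^*)>0.
\]
Finally, we need the Sinkhorn problem with quadratic costs,
\[
	\Psi(a)\coloneqq\max_{\mu\in\Pi}\big(h(\mu)-a\,v(\mu)\big),\qquad a\in\R.
\]
Its unique maximizer is denoted $\mu^a$. The function $\Psi$ is nonnegative, convex, Lipschitz and continuously differentiable with $\Psi'(a)=-v(\mu^a)\le0$. Moreover $\Psi(0)=I$ and $\mu^0=p\otimes\tilde p$.

\begin{lemma}\label{lem:one}
	The following holds for every $\mu\in\Pi$.
	\begin{enumerate}
		\item $\|\mu-\mu^*\|_1\le C\,v(\mu)$.
		\item The function $m_\mu$ is nonnegative, vanishes outside $[-B,B]$, has integral $v(\mu)$ and is Lipschitz with constant $C\,v(\mu)$.
		\item $\Psi(a)+|\Psi'(a)|\le Ce^{-ca}$ for $a\ge0$.
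		\item $h(\mu)-a\,v(\mu)=\Psi(a)-\KL(\mu\mid\mu^a)$ for $a\in\R$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	The affine function $v\ge0$ vanishes only at $\mu^*$. Hence (i) holds at the finitely many vertices of $\Pi$, and by convexity everywhere. Assertion (ii) follows from the optimality of $\mu^*$, the common mean of $\zeta$, the identity $\int_{-B}^B|u+\zeta|\,\mathrm du=B^2+\zeta^2$ and (i).

	By (i) and the modulus of continuity of $x\log x$ we have $h(\mu)\le C\,v(\mu)\log\big(C/v(\mu)\big)$. Maximizing over the value of $v(\mu)$ gives $\Psi(a)\le Ce^{-ca}$. Convexity gives $|\Psi'(a)|\le\Psi(a-1)$, and thus (iii).

	By Sinkhorn's decomposition, $\log\mu^a+a\zeta^2$ is a sum of functions of the two single coordinates. Therefore $h(\mu)-a\,v(\mu)+\KL(\mu\mid\mu^a)$ is constant on $\Pi$, which is (iv).
\end{proof}

\section{The price of entropy}\label{sec:price}

A plan gains entropy by leaving the monotone coupling, and it pays for this at all later stages. In what follows we compute this price. The letter $s$ denotes the number of remaining stages.

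\subsection{Stagewise decomposition}

Let $S_k$ be the random walk with $S_0=0$ whose steps have the law of $\zeta$ under $\mu^*$. Define
\[
	A_s(x,\mu)\coloneqq\sum_{k=0}^{s-1}\E m_\mu(x+S_k).
\]
This quantity is nonnegative and nondecreasing in $s$, and it vanishes for $\mu=\mu^*$.

\begin{prop}\label{prop:regret}
	It holds that $\nd_W=\sum_{t=1}^T\E|S_t|$, and every plan satisfies
	\[
		\E_\plan d-\nd_W=\E_\plan\sum_{t<T}A_{T-t}(D_t,\mu_t).
	\]
\end{prop}

\begin{proof}
	With $W_s(x)\coloneqq\sum_{k=1}^s\E|x+S_k|$ we have
	\[
		\E_\mu\big(|x+\zeta|+W_{s-1}(x+\zeta)\big)=W_s(x)+A_s(x,\mu).
	\]
	Summing along a plan gives $\E_\plan d=W_T(0)+\E_\plan\sum_{t<T}A_{T-t}(D_t,\mu_t)$. The last sum is nonnegative and vanishes if $\mu_t=\mu^*$ for all $t$.
\end{proof}

The optimality of the stagewise monotone plan is well known, cf.\ R\"uschendorf~\cite{Ruschendorf} and Backhoff et al.~\cite{BBLZ}. Our main object is the \emph{net gain}
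\begin{equation}\label{eq:G}
	G(\lambda)\coloneqq\lambda(\nd_W-\nde_S)-T\,H(\mu^*)
	=\max_\plan\E_\plan\sum_{t<T}\big(h(\mu_t)-\lambda A_{T-t}(D_t,\mu_t)\big)\ge0.
\end{equation}
The Sinkhorn plan for $\lambda$ attains this maximum and is feasible for every other parameter $\lambda'$. Hence
\begin{equation}\label{eq:subgradient}
	G(\lambda')\ge G(\lambda)-(\lambda'-\lambda)(\nd_S-\nd_W),
\end{equation}
so that a sufficiently precise expansion of $G$ determines the error of $\nd_S$.

\subsection{Local asymptotics}

From here to the end of Section~\ref{sec:main} we assume that $p\ne\tilde p$ have the same mean. Then $w>0$, and $D_t$ is a martingale under every plan. Dividing all states by $w$ and multiplying $\lambda$ by $w$ changes neither the Sinkhorn plan, nor $G$, nor $\lambda(\nd_S-\nd_W)$. We thus \emph{normalize} $w=1$, except in the statements of Theorems~\ref{thm:main} and~\ref{thm:plan}.

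Let $\varphi_k$ be the centered normal density with variance $k$, and set $g(s,x)\coloneqq\int_0^s\varphi_k(x)\,\mathrm dk$. With $z\coloneqq|x|/\sqrt s$ we have
\begin{equation}\label{eq:g}
	g(s,x)\ge c\sqrt s\,e^{-z^2},\qquad
	g(s,x)\sim\sqrt{2/\pi}\;|x|\,z^{-3}e^{-z^2/2}\quad\text{as }z\to\infty.
\end{equation}
The inequality follows by integrating over $[s/2,s]$. The asymptotic relation follows from $g(s,x)=2|x|\int_z^\infty u^{-2}\varphi_1(u)\,\mathrm du$.

We use the local limit theorems for moderate deviations of Richter~\cite{Richter} and Stone~\cite{Stone}, see also \cite[Chapter~9]{Borovkov}. For a random walk with bounded, centered steps of variance one they state the following, as $k\to\infty$ and uniformly in $|x|\le k^{5/8}$.
\begin{enumerate}[label=(\alph*)]
	\item If the steps are not concentrated on an arithmetic progression, then $P(x\le S_k<x+\varepsilon)\sim\varepsilon\,\varphi_k(x)$ for every fixed $\varepsilon>0$.
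	\item If they are concentrated on $x_0+b_0\Z$ with $b_0$ maximal, then $P(S_k=x)\sim b_0\,\varphi_k(x)$ for $x\in kx_0+b_0\Z$.
\end{enumerate}

Let $\mathbb G$ be the closed subgroup of $\R$ generated by the values of $S_1$. If $\mathbb G=\R$, set $q\coloneqq0$. Otherwise $\mathbb G=b\Z$ with $b>0$, and we let $q$ be the $b$-periodic function with $q(x)=x(b-x)$ on $[0,b]$. In both cases we write
\[
	Q(x,\mu)\coloneqq\E_\mu q(x+\zeta)-q(x).
\]
This function is bounded, and $Q(x,\mu^*)=0$.

\begin{lemma}\label{lem:local}
	As $s\to\infty$, uniformly in $|x|\le s^{3/5}$ and $\mu\in\Pi$,
	\[
		A_s(x,\mu)=g(s,x)\,\Big(\big(1+o(1)\big)\,v(\mu)+Q(x,\mu)\Big).
	\]
\end{lemma}

\begin{proof}
	Let $\nu$ be the Lebesgue measure if $\mathbb G=\R$, and $b$ times the counting measure on $\mathbb G$ otherwise. In the second case the functions $b\sum_{|j|\le J}|u+jb|$ and $u^2+q(u)$ differ by a constant on $[-Jb,Jb]$. Indeed, both are even and piecewise linear, and their slopes jump by $2b$ at the points of $\mathbb G$. In both cases we obtain
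	\[
		\int m_\mu(x+u)\,\nu(\mathrm du)=v(\mu)+Q(x,\mu).
	\]
	By Lemma~\ref{lem:one}\,(ii) it is thus enough to show that
	\begin{equation}\label{eq:green}
		\sum_{k<s}\E m(x+S_k)=g(s,x)\Big(\int m(x+u)\,\nu(\mathrm du)+o(1)\Big),
	\end{equation}
	uniformly over all $C$-Lipschitz functions $m$ supported in $[-B,B]$.

	Fix a small $\theta>0$ and consider the early terms first. Stop the walk when $x+S_k$ first enters $[-B,B]$. Hoeffding's maximal inequality and the Berry--Esseen bound $P(|S_k|\le2B)\le C/\sqrt{k+1}$ give, for large $s$,
	\[
		\sum_{k\le2\theta s}P(|x+S_k|\le B)\le C\sqrt{\theta s}\,e^{-cz^2/\theta}\le C\sqrt\theta\,g(s,x),
	\]
	where we have used~\eqref{eq:g}. The integral $\int_0^{2\theta s}\varphi_k(x)\,\mathrm dk$ obeys the same bound.

	Cover the remaining indices by disjoint blocks of $M$ consecutive integers in $[\theta s,s)$, with $M$ fixed. For these indices $|x|/k\to0$, so that bounded changes of $k$ and $x$ change $\varphi_k(x)$ by a factor $1+o(1)$. In case~(a) we have $\mathbb G=\R$, and approximating $m$ by step functions yields $\E m(x+S_k)=\varphi_k(x)\big(\int m\,\mathrm du+o(1)\big)$. In case~(b),
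	\[
		\E m(x+S_k)=\varphi_k(x)\Big(b_0\sum_{j\in\Z}m(x+kx_0+jb_0)+o(1)\Big).
	\]
	Here $\mathbb G$ is the closure of $x_0\Z+b_0\Z$. As $M\to\infty$, the average of $b_0\sum_jm(x+kx_0+jb_0)$ over a block tends to $\int m(x+u)\,\nu(\mathrm du)$. This holds by periodicity if $x_0/b_0$ is rational and by equidistribution otherwise. The convergence is uniform in the block, in $x$ and in $m$, because the functions involved are equicontinuous. Now let $s\to\infty$, then $M\to\infty$ and then $\theta\to0$ to obtain~\eqref{eq:green}.
\end{proof}

\subsection{The transition profile}

Lemma~\ref{lem:local} suggests that one unit of additional variance costs $\lambda g(s,x)$. The net gain from the state $(s,x)$ should then approximately solve
\[
	\Gamma_s=\tfrac12\Gamma_{xx}+\Psi\big(\lambda g-\tfrac12\Gamma_{xx}\big).
\]
Near the curve $\lambda g=1$, a travelling wave in the variable $y=\log(\lambda g)$ leads to the equation~\eqref{eq:wave} below. This serves as motivation only, and we now solve~\eqref{eq:wave} directly.

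The function $a\mapsto\log a+\int_a^\infty\Psi'(u)\,\frac{\mathrm du}u$ has the derivative $\big(1-\Psi'(a)\big)/a\ge1/a$ and maps $(0,\infty)$ onto $\R$. Let $a(y)$ be its inverse, and set
\begin{equation}\label{eq:kappa}
	U(y)\coloneqq\int_y^\infty\Big(\Psi\big(a(u)\big)-a(u)+e^u\Big)\,\mathrm du,\qquad
	\kappa\coloneqq\frac1I\int_{\R}y\,\big(a(y)-e^y\big)\,\mathrm dy.
\end{equation}

\begin{lemma}\label{lem:wave}
	The integrals in~\eqref{eq:kappa} converge, $U$ is three times continuously differentiable, and
	\begin{equation}\label{eq:wave}
		U''-U'=\Psi(e^y+U'').
	\end{equation}
	For $y\ge0$ the functions $U$, $U'$, $U''$ and $U'''$ are $O\big(\exp(-ce^y)\big)$. For $y\le0$ the functions $U-I(\kappa-y)$, $U'+I$, $U''$ and $U'''$ are $O(e^{cy})$.
\end{lemma}

\begin{proof}
	We have $a'=a/\big(1-\Psi'(a)\big)$. Differentiating $U'=a-e^y-\Psi(a)$ therefore gives
	\[
		U''=a-e^y\qquad\text{and}\qquad U'''=U''+\frac{a\,\Psi'(a)}{1-\Psi'(a)},
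	\]
	and~\eqref{eq:wave} follows. By definition $e^y=a\exp\big(\int_a^\infty\Psi'(u)\frac{\mathrm du}u\big)\le a$. For $y\ge0$, Lemma~\ref{lem:one}\,(iii) thus yields $0\le a-e^y\le Ce^{-ca}$ and the first group of estimates. For $y\le0$ we have $a(y)\le Ce^{cy}$, because $(\log a)'\ge1/\big(1-\Psi'(0)\big)$. This gives the estimates for the derivatives. In particular $\int_\R U''\,\mathrm dy=I$, and the last estimate follows from $U(y)=\int_y^\infty(u-y)\,U''(u)\,\mathrm du$.
\end{proof}

\section{The entropic transition for many stages}\label{sec:main}

This section combines the preceding results to expand the net gain. We consider an arbitrary sequence of pairs $(T,\lambda)$ such that
\begin{equation}\label{eq:range}
	\ell\coloneqq\log(\lambda^2w^2T)\to\infty\qquad\text{and}\qquad\ell=O(T^{1/10}).
\end{equation}
This includes every fixed $\lambda>0$ as $T\to\infty$. All statements refer to sufficiently large $\ell$, and constants may also depend on the constant implied in~\eqref{eq:range}.

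\subsection{An approximate value function}

Fix $\delta\in[-1,1]$ with $\delta\neq0$. Positive values of $\delta$ will give upper bounds and negative values lower bounds. We abbreviate
\[
	L\coloneqq\log\ell,\qquad K\coloneqq L^2,\qquad\eta\coloneqq\ell^{-3},\qquad
	\beta\coloneqq3L+2\kappa-1+\log\frac\pi2+2\delta,
\]
and note that $e^{-cK}$ tends to zero faster than every power of $1/\ell$. The number of stages after the transition will be predicted, for $s\ge0$ and $x\in\R$, by
\[
	N(s,x)\coloneqq\frac{x^2+s+\eta T}\ell+\frac T{\ell^2}\,\E F\Big(\frac{x+\sqrt s\,Z}{\sqrt T}\Big),\qquad
	F(u)\coloneqq(u^2+\eta)\Big(\beta-\log\frac{u^2+\eta}{1+\eta u^2}\Big).
\]
The logarithm in $F$ is bounded by $3L$ in absolute value, and its $k$-th derivative is $O\big((u^2+\eta)^{-k/2}\big)$. Hence $|F|\le CL(u^2+\eta)$, $|F''|\le CL$, $|F'''|\le C\eta^{-1/2}$ and $|F''''|\le C\eta^{-1}$. Since $N$ is even in $x$, we obtain uniformly in $(s,x)$ that
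\begin{equation}\label{eq:N}
\begin{aligned}
	N&=\frac{x^2+s+\eta T}\ell\,\big(1+O(L/\ell)\big),&\qquad N_x&=\frac{2x}\ell\,\big(1+O(L/\ell)\big),\\
	N_s&=\tfrac12N_{xx}=O(1/\ell),&|N_{xxx}|+|N_{xxxx}|&=O(T^{-1/2}).
\end{aligned}
\end{equation}
In particular, $N\ge c\,\ell^6$ and $N_x^2\le CN/\ell$. We further use the functions
\[
	\rho\coloneqq\frac sN,\qquad y\coloneqq\kappa+\frac\ell2(\rho-1),\qquad\omega\coloneqq\min(e^y,K).
\]

\begin{definition}[Types of states]
	A state $(s,x)$ with $s\in\{1,\dots,T\}$ is \emph{regular} if $s>T\ell^{-5/2}$ and $x^2\le KT$. A regular state is \emph{rigid} if $y>\log K$, \emph{free} if $y<-K$, and \emph{critical} otherwise. Under a plan, the stage $t$ has the type of the state $(T-t,D_t)$.
\end{definition}

The first lemma compares the corrected price
\[
	\hat A\coloneqq\lambda A_s(x,\mu)-e^{\delta/2}\,\omega\,Q(x,\mu)
\]
with $\omega\,v(\mu)$.

\begin{lemma}\label{lem:price}
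	The following holds for all $\mu\in\Pi$.
	\begin{enumerate}
		\item At free states, $\hat A=\omega\,v(\mu)+O(e^{-K/2})$.
		\item If $\delta>0$, then $\hat A\ge\omega\,v(\mu)$ at critical and at rigid states.
		\item If $\delta<0$, then $\hat A\le\omega\,v(\mu)$ at critical states.
	\end{enumerate}
\end{lemma}

\begin{proof}
	A regular state with $\rho\ge1/3$ satisfies $x^2\le C\ell s$ and $s\ge c\,\ell^{15/2}$. Hence $|x|\le s^{3/5}$, and Lemma~\ref{lem:local} applies.

	Suppose first that $1/3\le\rho\le3$. By~\eqref{eq:N}, $z^2=x^2/s$ is of order $\ell$, so that $u\coloneqq x/\sqrt T$ satisfies $c\,\ell^{-3/2}\le u^2\le K$. The bound on $F''$ gives
	\[
		\E F\big(u+\sqrt{s/T}\,Z\big)=F(u)+O(Ls/T)=u^2\big(\beta-\log u^2+o(1)\big).
	\]
	Since $\eta T/x^2=o(1/\ell)$, the definition of $N$ becomes
	\[
		\frac\ell\rho=z^2\Big(1+\frac{\beta-\log u^2+o(1)}\ell\Big)+1.
	\]
	With $\Lambda\coloneqq\ell-\beta+\log u^2=\ell+O(L)$, this means
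	\begin{equation}\label{eq:z}
		z^2=\Lambda/\rho-1+o(1).
	\end{equation}
	By~\eqref{eq:g} we have $2\log(\lambda g)=\log\frac2\pi+\ell+\log u^2-3\log z^2-z^2+o(1)$. Inserting~\eqref{eq:z} and the value of $\beta$ yields
	\[
		\log(\lambda g)=\kappa+\delta+\frac\Lambda{\ell\rho}\,(y-\kappa)+\frac32\log\rho+o(1).
	\]
	If $|y|\le K$, then $\rho=1+O(K/\ell)$ and hence $\log(\lambda g)=y+\delta+o(1)$. If $y>K$, then $\log(\lambda g)\ge K/4$. If $y<-K$, then $\log(\lambda g)\le-K/2$.

	If $\rho>3$, then $z^2\le2\ell/5$ by~\eqref{eq:N}, and~\eqref{eq:g} gives $\lambda g\ge c\,\ell^{-5/4}e^{\ell/10}$.

	In the situation of (ii) we have thus shown that $\lambda g\ge e^{\delta/2}\omega$. Since $A_s\ge0$, Lemma~\ref{lem:local} implies
	\[
		\hat A\ge e^{\delta/2}\omega\,\big(A_s/g-Q\big)=e^{\delta/2}\omega\,\big(1+o(1)\big)\,v(\mu)\ge\omega\,v(\mu).
	\]
	In the situation of (iii) we have $\lambda g\le e^{\delta/2}\omega$, and both inequalities are reversed.

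	At free states $\omega\le e^{-K}$, so (i) follows once $\lambda A_s\le Ce^{-K/2}$. For $\rho\ge1/3$ this is a consequence of the bound on $\lambda g$. For $\rho<1/3$, let $s'>s$ be the first integer with $\rho(s',x)\ge1/3$. We have $\rho(T,x)>1$ and $\rho_s=O(1/N)$, so that $s'\le T$ and $\rho(s',x)\le1/2$. The state $(s',x)$ is therefore free, and the claim follows from $A_s\le A_{s'}$.
\end{proof}

We now define the approximate value function
\[
	V\coloneqq\Gamma+e^{\delta/2}\,\omega\,q(x),\qquad\text{where }\Gamma\coloneqq N\cdot\Big(I-\frac2\ell\,U(y)\Big).
\]
Its residual in the dynamic programming equation is
\[
	R(s,x,\mu)\coloneqq h(\mu)-\lambda A_s(x,\mu)+\E_\mu V(s-1,x+\zeta)-V(s,x),
\]
and $\alpha\coloneqq\omega-\frac12\Gamma_{xx}$ plays the role of a local regularization parameter.

\begin{lemma}\label{lem:residual}
	The following holds for all $\mu\in\Pi$.
	\begin{enumerate}
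		\item At regular states,
		\[
			R(s,x,\mu)=-\KL(\mu\mid\mu^\alpha)+\omega\,v(\mu)-\hat A+
			\begin{cases}O(K/\ell)&\text{if the state is critical,}\\O(K\ell^{-5/2})&\text{otherwise.}\end{cases}
		\]
		\item At rigid states, $\alpha\ge K-C$ and $R(s,x,\mu^*)=O(K\ell^{-5/2})$. At free states, $\alpha=O(e^{-cK})$.
		\item At all states, $R(s,x,\mu)\le CK$ and $R(s,x,\mu^*)\ge-C$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Write $\Gamma=Nf(\rho)$ and $j\coloneqq f-\rho f'$. Then $f'=-U'(y)$ and $f''=-\frac\ell2U''(y)$. Lemma~\ref{lem:wave} shows that $j=O(1)$, $\rho^kf''=O(\ell)$ and $\rho^kf'''=O(\ell^2)$ for $\rho\ge0$ and $0\le k\le3$. With $\vartheta\coloneqq\ell\rho^2N_x^2/(4N)\le C\rho^2$, differentiation gives
	\[
		\Gamma_s=jN_s-U',\qquad\tfrac12\Gamma_{xx}=jN_s-\vartheta\,U''.
	\]
	Both functions are bounded. Further,
	\begin{align*}
		\Gamma_{ss}&=jN_{ss}+f''\,(1-\rho N_s)^2/N,\\
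		\Gamma_{sx}&=jN_{sx}-\rho f''\,(1-\rho N_s)\,N_x/N,\\
		\Gamma_{xxx}&=jN_{xxx}+3\rho^2f''N_xN_{xx}/N-(3\rho^2f''+\rho^3f''')\,N_x^3/N^2.
	\end{align*}
	By~\eqref{eq:N} each of these is $O\big(T^{-1/2}+\sqrt{\ell/N}\big)=O(\ell^{-5/2})$. Where $\omega<K$ we have $\rho\le2$ and $|y_s|+|y_x|=O(\ell^{-5/2})$. Hence $\omega$ is Lipschitz with constant $CK\ell^{-5/2}$. As $\E_\mu\zeta=0$ and $\E_\mu\zeta^2=1+v(\mu)$, Taylor's formula yields
	\begin{equation}\label{eq:R}
		R=h(\mu)-\hat A+\tfrac12\Gamma_{xx}\,v(\mu)+U'-\vartheta\,U''+O(K\ell^{-5/2}).
	\end{equation}
	This implies (iii), because $\hat A\ge-CK$, and because $h$, $v$ and $\hat A$ vanish at $\mu^*$. By Lemma~\ref{lem:one}\,(iv), the identity~\eqref{eq:R} can be rewritten as
	\[
		R=-\KL(\mu\mid\mu^\alpha)+\omega\,v(\mu)-\hat A+\varepsilon+O(K\ell^{-5/2}),\qquad
		\varepsilon\coloneqq\Psi(\alpha)+U'-\vartheta\,U''.
	\]
	It remains to estimate $\alpha$ and $\varepsilon$.

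	At a rigid state, $\omega=K$ and thus $\alpha\ge K-C$. The terms $\Psi(\alpha)$, $U'$ and $\vartheta U''$ are all $O(e^{-cK})$. Hence so is $\varepsilon$, and~\eqref{eq:R} gives the claim on $R(s,x,\mu^*)$.

	At a free state, Lemma~\ref{lem:wave} gives $f=I\rho+O(e^{-cK})$ and $f'=I+O(e^{-cK})$. Therefore $j$, $\vartheta U''$ and $\alpha$ are $O(e^{-cK})$. As $\Psi(0)=I$, the same is true for $\varepsilon$.

	At a critical state, $\rho=1+O(K/\ell)$. Then~\eqref{eq:N} and~\eqref{eq:z} show that
	\[
		\vartheta=\rho^3\,\frac{z^2}\ell\,\big(1+O(L/\ell)\big)=1+O(K/\ell).
	\]
	Hence $\alpha=e^y+U''+O(K/\ell)$, and $\varepsilon=O(K/\ell)$ by~\eqref{eq:wave}.
\end{proof}

The larger residual at critical states is harmless, since no plan can spend many stages there. To see this, set
\[
	\sigma\coloneqq\frac{D_T^2}{w^2\,\ell}\qquad\text{and}\qquad\Delta\coloneqq T\ell^{-5/4}.
\]

\begin{lemma}\label{lem:count}
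	Under every plan, the following holds outside an event of probability at most $Ce^{-cK}$. All stages with $T-t>T\ell^{-5/2}$ are regular. Among these, the stages with $T-t>\sigma+\Delta$ are rigid and those with $T-t<\sigma-\Delta$ are free.
\end{lemma}

\begin{proof}
	By Azuma's maximal inequality we may assume that $D_t^2\le KT$ for all $t$, and that $|D_t-D_T|\le\ell^{-1/3}\sqrt T$ whenever $T-t\le2KT/\ell$. This gives the first claim. With $s=T-t$ it also gives $\sigma\le KT/\ell$ and $N(s,D_t)\le\frac32KT/\ell$.

	If $s>2KT/\ell$, then $\rho\ge4/3$ and the stage is rigid. Otherwise~\eqref{eq:N} yields $N=\sigma+O(LT\ell^{-4/3})=\sigma+o(\Delta)$. If in addition $|s-\sigma|>\Delta$, then $y-\kappa=\ell(s-N)/(2N)$ has the sign of $s-\sigma$. Its absolute value is at least $\ell^{3/4}/(6K)$, which exceeds $K+|\kappa|$.
\end{proof}

\subsection{The regularization error}

We can now state the main result. Here $\gamma$ is Euler's constant, and $\kappa$ is the constant~\eqref{eq:kappa} for the steps divided by $w$.

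\begin{theorem}[Error of the nested Sinkhorn divergence]\label{thm:main}
	Let $p\neq\tilde p$ have the same mean, and let $\ell=\log(\lambda^2w^2T)$ satisfy~\eqref{eq:range}. Then
	\begin{equation}\label{eq:mainS}
		\nd_S-\nd_W=\frac{2\,I\,T}{\lambda\,\ell^2}\,\big(1+o(1)\big)
	\end{equation}
	and, with $c_*\coloneqq2\kappa-3+\gamma+\log\pi$,
	\begin{equation}\label{eq:mainE}
		\nd_W-\nde_S=\frac T\lambda\left(H(\mu^*)+\frac I\ell+I\cdot\frac{3\log\ell+c_*+o(1)}{\ell^2}\right).
	\end{equation}
\end{theorem}

\begin{proof}
	For every plan, the objective in~\eqref{eq:G} telescopes to
	\begin{equation}\label{eq:telescope}
		V(T,0)-\E_\plan V(0,D_T)+\E_\plan\sum_{t<T}R(T-t,D_t,\mu_t).
	\end{equation}
	At $s=0$ we have $y=\kappa-\ell/2$, so that $|V(0,x)|\le Ce^{-c\ell}N(0,x)+CK$ by Lemma~\ref{lem:wave}. The second term in~\eqref{eq:telescope} is thus $o(T/\ell^2)$. At the state $(T,0)$ we have $y\sim\ell^2/2$, so that $V(T,0)=I\,N(T,0)+o(T/\ell^2)$. Dominated convergence gives $\E F(Z)=\beta-\E(Z^2\log Z^2)+o(1)$, where $\E(Z^2\log Z^2)=2-\gamma-\log2$. Consequently
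	\begin{equation}\label{eq:V0}
		V(T,0)=\frac{IT}\ell\Big(1+\frac{3\log\ell+c_*+2\delta+o(1)}\ell\Big).
	\end{equation}

	By Lemma~\ref{lem:count}, the expected number of irregular stages is $O(T\ell^{-5/2})$ and that of critical stages is $O(T\ell^{-5/4})$, uniformly over all plans. The error terms in Lemma~\ref{lem:price}\,(i) and Lemma~\ref{lem:residual}, including the bounds at irregular stages, therefore add up to $O(KT\ell^{-9/4})=o(T/\ell^2)$ in expectation.

	Let $\delta>0$ and apply~\eqref{eq:telescope} to the Sinkhorn plan. Write $\alpha_t\coloneqq\alpha(T-t,D_t)$. Lemma~\ref{lem:price}\,(i),~(ii) and Lemma~\ref{lem:residual} give
	\begin{equation}\label{eq:upper}
		G(\lambda)+\E_{\plan^S}\sum_{t\text{ regular}}\KL(\mu_t\mid\mu^{\alpha_t})\le V(T,0)+o(T/\ell^2).
	\end{equation}

	Let $\delta<0$ and consider the plan which uses $\mu^\alpha$ at free and at critical states, and $\mu^*$ at all other states. Lemma~\ref{lem:price}\,(i),~(iii) and Lemma~\ref{lem:residual} give
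	\[
		G(\lambda)\ge V(T,0)-o(T/\ell^2).
	\]
	Since $|\delta|$ is arbitrarily small, we conclude from~\eqref{eq:V0} that
	\begin{equation}\label{eq:Gexp}
		G(\lambda)=\frac{IT}\ell\Big(1+\frac{3\log\ell+c_*+o(1)}\ell\Big),
	\end{equation}
	which is~\eqref{eq:mainE}.

	Finally fix $\theta\ne0$. Replacing $\lambda$ by $e^\theta\lambda$ replaces $\ell$ by $\ell+2\theta$ and preserves~\eqref{eq:range}. From~\eqref{eq:subgradient} and~\eqref{eq:Gexp} we obtain
	\[
		(e^\theta-1)\,\lambda\,(\nd_S-\nd_W)\ge G(\lambda)-G(e^\theta\lambda)=\big(2\theta I+o(1)\big)\,\frac T{\ell^2}.
	\]
	Division by $e^\theta-1$ gives a lower bound for $\theta>0$ and an upper bound for $\theta<0$. Letting $\theta\to0$ proves~\eqref{eq:mainS}.
\end{proof}

\begin{remark}[Choice of the parameter]
	By~\eqref{eq:subgradient} the error $\nd_S-\nd_W$ is nonincreasing in $\lambda$. If $\lambda$ is of order $T/\log^2T$, then $\ell\sim3\log T$. The smallest parameter which achieves a fixed accuracy $\varepsilon$ is thus asymptotic to $2IT/(9\varepsilon\log^2T)$.
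\end{remark}

\begin{remark}[Random walks are nearly the worst case]
	For arbitrary trees with at most $n$ and $\tilde n$ successors per node, the convex function $\lambda\mapsto\lambda(\nd_W-\nde_S)$ takes values in $[0,T\log(n\tilde n)]$. Its derivative is $-(\nd_S-\nd_W)$, so that
	\[
		\int_0^\infty(\nd_S-\nd_W)\,\mathrm d\lambda\le T\log(n\tilde n).
	\]
	Since $\mathrm d\lambda/\lambda=\mathrm d\ell/2$, no sequence of trees with bounded branching has an error of order $T/(\lambda\ell)$ throughout $1\le\ell\le T^{1/10}$. Over this range of parameters, a logarithmic improvement of~\eqref{eq:old} is therefore unavoidable.
\end{remark}

\subsection{Location of the transition}

The Kullback--Leibler term in~\eqref{eq:upper} also identifies the Sinkhorn plan. Recall that $\Delta=T\ell^{-5/4}$ is small compared with $T/\ell$.

\begin{theorem}[Monotone first, independent afterwards]\label{thm:plan}
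	Under the assumptions of Theorem~\ref{thm:main}, the conditional couplings $\mu_t$ of the Sinkhorn plan and the random variable $\sigma=D_T^2/(w^2\ell)$ satisfy
	\begin{equation}\label{eq:plan}
		\E_{\plan^S}\left[\sum_{t\colon T-t>\sigma+\Delta}\|\mu_t-\mu^*\|_1
		+\sum_{t\colon T-t<\sigma-\Delta}\KL(\mu_t\mid p\otimes\tilde p)\right]=o\Big(\frac T{\ell^2}\Big).
	\end{equation}
	Moreover, $\ell\sigma/T$ converges in distribution to $Z^2$ under $\plan^S$.
\end{theorem}

\begin{proof}
	Let $\delta>0$. By~\eqref{eq:V0} and~\eqref{eq:Gexp}, the expected sum in~\eqref{eq:upper} is at most $\big(2I\delta+o(1)\big)T/\ell^2$.

	Lemma~\ref{lem:one}\,(iv) and $\Psi\ge0$ give $\KL(\mu\mid\mu^\alpha)\ge\frac\alpha2v(\mu)-\Psi(\alpha/2)$. At a rigid state $\alpha\ge K-C$, and Lemma~\ref{lem:one}\,(i),~(iii) yield
	\[
		\|\mu-\mu^*\|_1\le\KL(\mu\mid\mu^\alpha)+Ce^{-cK}.
	\]
	At a free state $\alpha=O(e^{-cK})$, so that
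	\[
		\KL(\mu\mid p\otimes\tilde p)=I-h(\mu)=\KL(\mu\mid\mu^\alpha)+O(e^{-cK}).
	\]
	All summands in~\eqref{eq:plan} are bounded. By Lemma~\ref{lem:count}, the left-hand side is thus at most $\big(2I\delta+o(1)\big)T/\ell^2$. It does not depend on $\delta$, and~\eqref{eq:plan} follows.

	We have $\E\sigma\le CT/\ell$, so that~\eqref{eq:plan} implies $\E\sum_tv(\mu_t)=o(T)$. The martingale $D_t$ has bounded increments, and its conditional variances add up to $T+\sum_tv(\mu_t)$. The martingale central limit theorem \cite[Corollary~3.1]{HH} shows that $D_T/\sqrt T$ converges in distribution to $Z$.
\end{proof}

The additional entropy is consequently distributed over the stages according to a profile which does not depend on the walks.

\begin{corollary}
	Under the assumptions of Theorem~\ref{thm:main}, it holds for every $u>0$ that
	\[
		\frac\ell{I\,T}\sum_{t\colon T-t\le uT/\ell}\E_{\plan^S}\big(H(\mu_t)-H(\mu^*)\big)\longrightarrow\E\min(Z^2,u).
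	\]
\end{corollary}

\begin{proof}
	For $T-t<\sigma-\Delta$ use $h(\mu)=I-\KL(\mu\mid p\otimes\tilde p)$. For $T-t>\sigma+\Delta$ use $|h(\mu)|\le\varepsilon+C_\varepsilon\|\mu-\mu^*\|_1$, which holds for every $\varepsilon>0$ by continuity. By~\eqref{eq:plan} the expression equals $\E\min(\ell\sigma/T,u)+o(1)$.
\end{proof}

\section{Further cases and an example}\label{sec:other}

This section shows that the logarithmic law requires both distinct steps with equal means and the order $r=1$. The parameter $\lambda>0$ is fixed from now on.

\subsection{The remaining pairs of walks}

\begin{prop}\label{prop:bounded}
	If $p$ and $\tilde p$ have different means, or if $p=\tilde p$, then $\nd_S-\nd_W$ is bounded in $T$. In the second case $G(\lambda)$ is bounded as well.
\end{prop}

\begin{proof}
	Suppose that $\bar\zeta\coloneqq\E_\mu\zeta\ne0$. Under every plan, $D_t-t\bar\zeta$ is a martingale with bounded increments. Azuma's inequality gives $0\le\E|D_t|-t|\bar\zeta|\le Cte^{-ct}$. The costs of any two plans thus differ by at most $C$.

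	Let $p=\tilde p$, so that $w=0$ and $\nd_W=0$. Set $M\coloneqq4I/\lambda$ and $\theta\coloneqq\lambda/\big(8(M+B)\big)$. Let $\psi$ be the differentiable convex function which equals $x^2$ for $|x|\le M+B$ and is affine beyond. Then $\psi(x)\le2(M+B)|x|$, and the martingale property gives
	\[
		\E\big(v(\mu_t)\,\mathbf 1_{|D_t|\le M}\big)\le\E\psi(D_{t+1})-\E\psi(D_t).
	\]
	For every $a\ge0$ we have
	\[
		h(\mu_t)\le\Psi(a)+a\,v(\mu_t)\,\mathbf 1_{|D_t|\le M}+I\,|D_t|/M.
	\]
	Choose $a=\theta(T-t)$ and sum by parts to obtain
	\[
		\E\sum_{t<T}h(\mu_t)\le\sum_{s\ge1}\Psi(\theta s)+\theta\sum_{t=1}^T\E\psi(D_t)+\frac\lambda4\E d
		\le\sum_{s\ge1}\Psi(\theta s)+\frac\lambda2\E d.
	\]
	For the Sinkhorn plan this reads $G(\lambda)+\frac\lambda2\nd_S\le\sum_{s\ge1}\Psi(\theta s)$. Both terms on the left are nonnegative, and the series converges.
\end{proof}

\subsection{Higher orders}

For the nested distance of order $r$ with the $\ell^r$-distance of paths, the cost is $\sum_t|D_t|^r$. We write $\nd_W^r$ for its minimal expectation and $\nd_S^r$ for its expectation under the corresponding Sinkhorn plan. The growth exponent of the error turns out to be discontinuous at $r=1$.

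\begin{prop}\label{prop:r}
	Let $1<r<2$, let $p$ and $\tilde p$ have the same mean, and let $w=1$. Then, as $T\to\infty$,
	\[
		\nd_S^r-\nd_W^r\sim\frac{C_r}{\lambda^2}\,T^{1-r/2},\qquad\text{where }
		C_r\coloneqq\frac{2\E|Z|^{2-r}}{r(r-1)}\int_0^\infty\Psi(a)\,\mathrm da.
	\]
\end{prop}

\begin{proof}
	Set $c_r\coloneqq r(r-1)/2$. As a function of $\zeta\in[-B,B]$, the cost $|x+\zeta|^r$ differs from $c_r\int_{-B}^B|x-u|^{r-2}|u+\zeta|\,\mathrm du$ by an affine function. Hence Proposition~\ref{prop:regret},~\eqref{eq:G} and~\eqref{eq:subgradient} carry over with
	\[
		A_s(x,\mu)=c_r\sum_{k<s}\int\E|x+S_k-u|^{r-2}\,m_\mu(u)\,\mathrm du.
	\]
	By Jensen's inequality and the boundedness of the steps,
	\begin{equation}\label{eq:Ar}
		c_rs\,\big(|x|+\sqrt s+B\big)^{r-2}v(\mu)\le A_s(x,\mu)\le c_rs\,\big(|x|-Bs\big)^{r-2}v(\mu),
	\end{equation}
	where the upper bound requires $|x|>Bs$. Let $s_1\coloneqq\lfloor T^\tau\rfloor$ with $1-r/2<\tau<1/2$.

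	Consider the Sinkhorn plan. Outside an event of probability $o(1/T)$ we have $\max_t|D_t|\le\sqrt T\log T$. Then $\lambda A_s\ge T^\varepsilon v$ for all $s>s_1$ and some $\varepsilon>0$. These stages contribute at most $T\Psi(T^\varepsilon)+o(1)=o(1)$ to $G$. Moreover, $G\ge0$ implies $\lambda\E\sum_tA_{T-t}\le IT$, and thus $\E\sum_tv(\mu_t)=o(T)$. As before, $D_T/\sqrt T$ converges in distribution to $Z$, with bounded second moments. By~\eqref{eq:Ar}, the last $s_1$ stages contribute at most
	\[
		\E\sum_{s\ge1}\Psi\Big(\lambda c_rs\,\big(|D_T|+Cs_1\big)^{r-2}\Big)
		\le\frac{\E\big(|D_T|+Cs_1\big)^{2-r}}{\lambda c_r}\int_0^\infty\Psi(a)\,\mathrm da
		\sim\frac{C_r}\lambda\,T^{1-r/2}.
	\]

	For a lower bound, use $\mu^*$ until $s_1$ stages remain, and set $X\coloneqq|D_{T-s_1}|-2Bs_1$. If $X\le0$, continue with $\mu^*$. If $X>0$, use $\mu^a$ with $a=\lambda c_rsX^{r-2}$ when $s$ stages remain. By~\eqref{eq:Ar},
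	\[
		G(\lambda)\ge\E\Big(\mathbf 1_{X>0}\sum_{s=1}^{s_1}\Psi\big(\lambda c_rsX^{r-2}\big)\Big).
	\]
	Here $X/\sqrt T$ converges in distribution to $|Z|$. Convergence of the Riemann sums and Fatou's lemma give the matching lower bound. Hence $G(\lambda)\sim C_rT^{1-r/2}/\lambda$ for every $\lambda$. The assertion follows from~\eqref{eq:subgradient} by letting first $T\to\infty$ and then $\lambda'\to\lambda$ from both sides.
\end{proof}

\subsection{Binomial trees}

Consider the symmetric walks with steps $\pm1$ and $\pm2$. Here $w=1$ and $I=H(\mu^*)=\log2$. A third approximation of the nested distance is the debiased quantity
\[
	\nd_{\mathrm{deb}}\coloneqq\nde_S(\xi,\tilde\xi)-\tfrac12\,\nde_S(\xi,\xi)-\tfrac12\,\nde_S(\tilde\xi,\tilde\xi),
\]
modelled on Feydy et al.~\cite{Feydy}. By Proposition~\ref{prop:bounded}, both $\nde_S(\xi,\xi)$ and $\nde_S(\tilde\xi,\tilde\xi)$ equal $-T\log(2)/\lambda+O(1)$. Theorem~\ref{thm:main} therefore gives
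\[
	\nde_S-\nd_W\sim-\frac{T\log2}\lambda,\qquad
	\nd_{\mathrm{deb}}-\nd_W\sim-\frac{T\log2}{\lambda\log T},\qquad
	\nd_S-\nd_W\sim\frac{2\,T\log2}{\lambda\log^2T}.
\]
Debiasing thus gains one logarithm over $\nde_S$, while dropping the entropy from the value gains two.

\section{Summary}\label{sec:summary}

For two random walks with distinct steps of equal mean, the Sinkhorn plan switches from the monotone to the independent coupling within a short window of stages. The position of this window is random and moves with $\log\lambda$. This produces the error~\eqref{eq:intro}, whose leading constant depends on the walks only through the mutual information $I$.

The results are asymptotic in $\log(\lambda^2T)$ and are not meant as numerical estimates for a few stages. The exponent $1/10$ in~\eqref{eq:range} comes from the proof, and we do not claim that it is optimal. Walks in higher dimensions and martingales with state-dependent steps remain open.

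\end{document}
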